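\documentclass[letterpaper,10pt,conference,romanappendices]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^{\star}}
\newcommand{\As}{A^{\star}}
\newcommand{\Hs}{H^{\star}}
\newcommand{\done}{\hfill$\square$}

\title{\LARGE\bf Instance-Optimal Self-Triggered\\ Time-Varying Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how often a time-varying strongly convex objective must be sampled for a piecewise affine trajectory to stay near its minimizer. Fazlyab et al.\ asked for the least frequent sampling times, and gave a self-triggered strategy that reaches any tolerance $\epsilon$ on the squared gradient with inter-sample times bounded away from zero. We obtain the same guarantee without evaluating the time derivative of the gradient and without knowing how fast the Hessian varies in time. For small $\epsilon$, the transient takes $O(\log(1/\epsilon))$ samples and all inter-sample times are $\Omega(\epsilon^{1/4})$. The strategy is moreover instance-optimal. On every objective that satisfies the derivative bounds with a fixed margin, and at all late times, its sampling interval is at least a constant fraction of that of any correct deterministic strategy, even one designed for that objective. The fraction depends only on the margin.
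\end{abstract}

\begin{keywords}
Time-varying optimization, self-triggered control, adaptive step size, instance optimality
\end{keywords}

\section{Introduction}

This paper asks how rarely one can sample a time-varying objective while following its minimizer
\begin{align}\label{eq:problem}
\xs(t):=\arg\min_{x\in\R^n} f(x,t),\qquad t\in\R_+.
\end{align}
The question matters whenever measurements or Hessian factorizations are the scarce resource. Applications in control, robotics and signal processing are surveyed in \cite{survey}.

Most methods for \eqref{eq:problem} fix a sampling period $h$. Gradient steps then give an asymptotic error $O(h)$ \cite{popkov}. A prediction step improves this to $O(h^2)$, also when the time derivative of the gradient is replaced by a backward difference \cite{simonetto}. Extrapolation gives $O(h^p)$ at the sampling instants if $\xs$ has a bounded $p$th derivative \cite{bastianello,sharp}. The recent method of \cite{musavi} adapts the computation spent on each sample, but keeps the period fixed. These results do not say how many samples a particular objective requires.

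In self-triggered control \cite{heemels}, each sample determines when the next one is taken. Fazlyab, Nowzari, Pappas, Ribeiro and Preciado \cite{fazlyab} brought this idea to \eqref{eq:problem} and posed the problem of finding the least frequent sampling times. Their main result \cite[Theorem~2]{fazlyab} is that, under their strategy, $\frac12\|\nabla_x f\|^2$ stays below any given $\epsilon$ after finitely many samples, and the inter-sample times have a positive lower bound. For a fixed gain, the bound provided by their proof is $O(\epsilon)$. Their strategy evaluates $\nabla_{xt}f$ and needs known bounds on at least $\nabla_{xxx}f$, $\nabla_{xxt}f$ and $\nabla_{xtt}f$. Their theorem does not show that the sampling is least frequent, and we know of no later result that does.

\medskip
\emph{Statement of contributions:}
We solve the least frequent sampling problem up to a constant factor, for small tolerances and for each objective that satisfies the derivative bounds with a margin. Theorem~\ref{thm:upper} gives the conclusions of \cite[Theorem~2]{fazlyab} under weaker assumptions. Our strategy knows only bounds on $\nabla_{xxx}f$ and $\nabla_{xtt}f$. It does not evaluate $\nabla_{xt}f$, an extension left open in \cite{fazlyab}. After the transient, its sampling interval at time $t$ is at least $\Lambda_\epsilon(t)/50$, where $\Lambda_\epsilon(t)$ is an explicit local time scale of order $\epsilon^{1/4}$. Theorem~\ref{thm:lower} shows that the intervals of every correct deterministic strategy are eventually at most $6\Lambda_\epsilon(t)/\sqrt\theta$, where $\theta$ is the margin. The exponent $1/4$ corresponds to the known $O(h^2)$ error of periodic methods. What is new is that the two bounds match on each objective and at each time, with a ratio independent of the dimension, the conditioning and the derivative bounds.

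The main step is to show that three past samples can replace the bound on $\nabla_{xxt}f$ in a rigorous triggering function. Several ingredients come from elsewhere. Choosing steps from past differences is classical in numerical integration \cite{hairer}, where it yields error estimates rather than guarantees. Lemma~\ref{lem:mixed} uses the Leibniz rule for divided differences \cite{deboor}, and is related to work on diagonal traces of separately convex functions \cite{kurka}. Our damped Newton step is of the type studied in \cite{polyak}. The lower bound hides bumps between samples, as is done in certified Lipschitz optimization, where a margin also appears \cite{bachoc,zhao}.

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces on matrices and tensors. Subscripts on $\nabla$ denote partial derivatives. For a $C^2$ curve $\gamma$, the second divided difference $\gamma[s_1,s_2,s_3]$ is extended to repeated nodes by continuity. It is symmetric in its nodes, vanishes for affine $\gamma$, and has norm at most $\frac12\sup\|\ddot\gamma\|$. Unless stated otherwise, constants in $O(\cdot)$ depend only on those in Assumptions~\ref{as:convex} and~\ref{as:bounds}.

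\section{Preliminaries and Problem Statement}

\begin{assumption}\label{as:convex}
The function $f\colon\R^n\times\R_+\to\R$ is $C^3$, and $\nabla_{xx}f\succeq mI$ everywhere for some $m>0$.
\end{assumption}

The minimizer is then unique and $C^2$ in $t$, and
\begin{align}\label{eq:dist}
\|x-\xs(t)\|\le\|\nabla_xf(x,t)\|/m.
\end{align}
Put $\Hs(t):=\nabla_{xx}f(\xs(t),t)$. Differentiating the optimality condition gives
\begin{align}\label{eq:xdot}
\Hs(t)\dot x^\star(t)+\nabla_{xt}f(\xs(t),t)=0.
\end{align}

We use the model of \cite{fazlyab}. The state $x(t)$ is continuous, starts at $x_0$, and obeys
\begin{align}\label{eq:hold}
\dot x(t)=v_k,\qquad t_k\le t<t_{k+1},
\end{align}
with $t_0=0$. At time $t_k$ a \emph{strategy} samples derivatives of $f$ at $(x_k,t_k)$, where $x_k:=x(t_k)$, and chooses $v_k$ and $t_{k+1}$. We write
\[
g_k:=\nabla_xf(x_k,t_k),\qquad H_k:=\nabla_{xx}f(x_k,t_k),
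\]
and $h_k:=t_k-t_{k-1}$. The \emph{sampling interval at time $t$} is $\Delta(t):=h_{k+1}$ for $t\in[t_k,t_{k+1})$. Accuracy is measured by
\[
V(t):=\tfrac12\|\nabla_xf(x(t),t)\|^2.
\]
Throughout, $\delta:=\sqrt{2\epsilon}$, so $V\le\epsilon$ means that the gradient has norm at most $\delta$.

\begin{problem}[after \cite{fazlyab}]\label{prob}
Given $\epsilon>0$, make $\Delta(t)$ as large as possible subject to the following requirements:
\begin{itemize}
\item[(i)] $v_k$ and $t_{k+1}$ depend only on the samples $0,\dots,k$;
\item[(ii)] $V(t)\le\epsilon$ from some sampling time onward;
\item[(iii)] $\inf_kh_k>0$.
\end{itemize}
\end{problem}

\begin{assumption}\label{as:bounds}
The following bounds hold everywhere.
\begin{itemize}
\item[(i)] For known positive constants,
\[
\|\nabla_{xxx}f\|\le C_{xxx},\qquad\|\nabla_{xtt}f\|\le C_{xtt}.
\]
\item[(ii)] For finite constants that need not be known,
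\[
\|\nabla_{xxt}f\|\le C_{xxt},\qquad\|\dot x^\star\|\le C_v.
\]
\end{itemize}
\end{assumption}

The constant $m$ need not be known either. Every objective admitted in \cite{fazlyab} satisfies these assumptions. The bound $\|\nabla_{xt}f\|\le C_{xt}$ imposed there gives $C_v=C_{xt}/m$, and the coordinatewise bound on $\nabla_{xxx}f$ gives ours after multiplication by $\sqrt n$. The upper bound $C_{xx}$ on the Hessian is not needed.

A \emph{line} is an affine map $\ell\colon\R_+\to\R^n$. For a line with velocity $v$, let $\gamma_\ell(t):=\nabla_xf(\ell(t),t)$. The chain rule gives
\begin{align}\label{eq:b}
\|\ddot\gamma_\ell\|\le b(v):=A(v)+2C_{xxt}\|v\|,
\end{align}
where
\[
A(v):=C_{xxx}\|v\|^2+C_{xtt}.
\]
We abbreviate $\As(t):=A(\dot x^\star(t))$.

We can now define the time scale that governs Problem~\ref{prob}. Let $\Lambda_\epsilon(t)$ be the supremum of the lengths $L$ of closed intervals $I\subset\R_+$ that contain $t$ and satisfy
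\begin{align}\label{eq:Lambda}
\As(t)L^2\le\delta,\qquad \max_I\|\gamma_\ell\|\le\delta\ \text{ for some line }\ell.
\end{align}
The first condition limits what can happen unseen between samples. The second would constrain even a strategy that knew $f$. The tangent $\ell$ to $\xs$ at $t$ has $\gamma_\ell(t)=\dot\gamma_\ell(t)=0$, so \eqref{eq:b} yields
\begin{align}\label{eq:Lbounds}
\sqrt{\delta/b(\dot x^\star(t))}\le\Lambda_\epsilon(t)\le\sqrt{\delta/C_{xtt}}.
\end{align}
Thus $\Lambda_\epsilon(t)$ is of order $\epsilon^{1/4}$, uniformly in $t$.

\section{Self-Triggered Strategy}

The triggering functions of \cite{fazlyab} rest on a bound of the form \eqref{eq:b}, which involves $C_{xxt}$. We construct one that involves only $A(v)$, show that it keeps certifying steps once it has started to, and build the algorithm on it. We then prove the matching lower bound.

\subsection{Triggering Function}

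Bounds on the pure second derivatives of a function do not bound its mixed derivative. They do limit how much its mixed differences change between nearby points at comparable scales, and this is enough for extrapolation.

\begin{lemma}[Exchange of a node]\label{lem:mixed}
Let $\ell$ be a line with velocity $v$. For all $s_1,s_2,s,s'\in\R_+$ with $s_1\ne s_2$,
\begin{multline*}
\|\gamma_\ell[s_1,s_2,s]-\gamma_\ell[s_1,s_2,s']\|\\
\le A(v)\Big(1+\frac{|s-s'|}{2|s_1-s_2|}\Big).
\end{multline*}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:mixed}.
\end{proof}

Fix $k\ge2$ and write $h:=h_k$, $h':=h_{k-1}$. For a step of length $\tau>0$ we use the velocity
\begin{align}\label{eq:u}
u_k(\tau):=v_{k-1}-H_{k-1}^{-1}\Big(\frac{g_k}{\tau}+\frac{g_k-g_{k-1}}{h}\Big).
\end{align}
This is a backward-difference form of the Newton tracking law in \cite{fazlyab}, with the gain set to $1/\tau$. Consider the line $\ell(t):=x_k+(t-t_k)u_k(\tau)$, extended into the past. For $j\in\{k-2,k-1\}$, put
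\[
z_j:=\ell(t_j)-x_j,\qquad\eta_j:=\tfrac12C_{xxx}\|z_j\|^2,
\]
and let
\[
w:=g_{k-2}+H_{k-2}z_{k-2}-\Big(1+\frac{h+h'}{\tau}\Big)g_k.
\]
All these quantities depend on $\tau$. The triggering function is
\begin{align}\label{eq:psi}
\psi_k(\tau):={}&\tau(\tau+h)\,\frac{\|w\|+\eta_{k-2}}{h'(h+h')}
+\frac{\tau(\tau+h+h')}{hh'}\,\eta_{k-1}\nonumber\\
&+\tau(\tau+h)\,A(u_k(\tau))\,\frac{3h+h'+\tau}{2h}.
\end{align}
It is computed from the last three samples and the two known constants.

\begin{lemma}[Certificate]\label{lem:cert}
If $v_k=u_k(\tau)$ and $h_{k+1}=\tau$, then for $0\le s\le\tau$,
\[
\sqrt{2V(t_k+s)}\le\Big(1-\frac s\tau\Big)\|g_k\|+\frac s\tau\,\psi_k(\tau).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:cert}.
\end{proof}

\subsection{Asymptotic Behavior}

Our strategy will keep the step ratios in the range
\begin{align}\label{eq:ratio}
1/4\le h_{j+1}/h_j\le2,
\end{align}
which we assume in this subsection. Call sample $j\ge1$ \emph{coarse} if $\|g_j\|\le h_j^{3/4}$, and \emph{fine} if $\|g_j\|\le h_j^{3/2}$. Indices $j\le0$ count as neither. Define
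\[
q_k:=\Hs(t_k)\,\xs[t_{k-2},t_{k-1},t_k].
\]
After three fine samples, the leading term of $\psi_k$ depends on the past only through the sampling times.

\begin{lemma}[Expansion]\label{lem:exp}
Suppose that samples $k-2,k-1,k$ are fine, $h\le1$ and $h/4\le\tau\le2h$. Then
\begin{align*}
\psi_k(\tau)={}&\tau(\tau+h)\Big(\|q_k\|+\As(t_k)\frac{3h+h'+\tau}{2h}\Big)\\
&+O(h^{5/2}),
\end{align*}
and $\psi_k(\tau)=O(h^2)$. If $v_k=u_k(\tau)$ and $h_{k+1}=\tau$, then
\[
g_{k+1}=-\tau(\tau+h)q_{k+1}+O(h^{5/2}).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:exp}.
\end{proof}

Since $\psi_k$ depends on earlier steps, a long step could conceivably leave no admissible successor. The next lemma excludes this.

\begin{lemma}[Persistence]\label{lem:persist}
There is $d_0>0$, depending only on the constants in Assumptions~\ref{as:convex} and~\ref{as:bounds}, with the following property. Suppose that samples $k-2,k-1,k$ are fine, $h_{k+1}=\tau$, $v_k=u_k(\tau)$, and $\psi_k(\tau)\le d\le d_0$. Then sample $k+1$ is fine, $\|g_{k+1}\|\le d$, and $\psi_{k+1}(\tau/4)\le d$.
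\end{lemma}
\begin{proof}
See Appendix~\ref{ap:persist}.
\end{proof}

\subsection{Implementation}

When no step can be certified, we take a \emph{fallback step}, of length $h_{k+1}=h_k/2$. Its velocity is $u_k(h_{k+1})$ if samples $k-1$ and $k$ are both coarse. Otherwise it is $v_k=\sigma_kp_k/h_{k+1}$, where
\begin{align}\label{eq:newton}
p_k:=-H_k^{-1}g_k,\quad\sigma_k:=\min\Big\{1,\frac{\|g_k\|}{C_{xxx}\|p_k\|^2}\Big\},
\end{align}
with $\sigma_k:=1$ if $g_k=0$.

\begin{lemma}[Acquisition]\label{lem:acq}
If only fallback steps are taken from some index onward, then $\|g_k\|=O(h_k^2)$ for all sufficiently large $k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:acq}.
\end{proof}

Algorithm~\ref{alg} combines the two kinds of step. Since $d_0$ is unknown, it keeps a working tolerance $d$ and halves it whenever certification is lost. Each sample costs one Hessian factorization and at most four evaluations of \eqref{eq:psi}.

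\begin{algorithm}[h]
\caption{Self-triggered optimizer with memory}\label{alg}
{\footnotesize
\textbf{Given}: $C_{xxx},\ C_{xtt},\ \epsilon,\ x_0$.
\begin{algorithmic}[1]
\State Set $d=\sqrt{2\epsilon}$, $t_0=0$, $h_0=2$.
\For{$k=0,1,2,\dots$}
\State Sample $g_k$ and $H_k$. Set $S=\emptyset$.
\If{samples $k-2,k-1,k$ are fine and $\|g_k\|\le d$}
\State $S=\{\tau\in\{h_k/4,\,h_k/2,\,h_k,\,2h_k\}:\psi_k(\tau)\le d\}$.
\EndIf
\If{$S\ne\emptyset$} \Comment{step $k$ is \emph{certified}}
\State $h_{k+1}=\max S$, \ $v_k=u_k(h_{k+1})$.
\Else
\State Choose $h_{k+1}$ and $v_k$ by the fallback rule.
\State If step $k-1$ was certified, replace $d$ by $d/2$.
\EndIf
\State $t_{k+1}=t_k+h_{k+1}$, \ $x_{k+1}=x_k+h_{k+1}v_k$.
\EndFor
\end{algorithmic}}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:convex} and~\ref{as:bounds} hold, and run Algorithm~\ref{alg} from any $x_0$.
\begin{itemize}
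\item[(i)] For every $\epsilon>0$ there is a finite $k^\star$ such that $V(t)\le\epsilon$ for all $t\ge t_{k^\star}$, and $\inf_kh_k>0$.
\end{itemize}
Moreover, there are $c=c(f)>0$ and $\epsilon_0=\epsilon_0(f,x_0)>0$ such that for $\epsilon\le\epsilon_0$:
\begin{itemize}
\item[(ii)] $h_k\ge c\,\epsilon^{1/4}$ for all $k$, and one can take $t_{k^\star}<2$ and $k^\star\le\frac14\log_2(1/\epsilon)+O(1)$;
\item[(iii)] $\Delta(t)\ge\Lambda_\epsilon(t)/50$ for all $t\ge3$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

\subsection{Optimality}

We compare Algorithm~\ref{alg} with strategies that have more information. Fix positive numbers $m,C_{xxx},C_{xtt},C_{xxt}$, and fix $C_{xx},C_{xt}\in(0,\infty]$. Let $\mathcal F$ be the class of objectives that satisfy Assumptions~\ref{as:convex} and~\ref{as:bounds} with these constants and some $C_v$, as well as $\|\nabla_{xx}f\|\le C_{xx}$ and $\|\nabla_{xt}f\|\le C_{xt}$.

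A \emph{competitor} is any deterministic strategy of the form \eqref{eq:hold}. It may know all six constants and remember all its samples. Each sample may reveal the germ of $\nabla_xf$ at $(x_k,t_k)$, and hence all its derivatives there. A competitor is \emph{$\epsilon$-valid} if, on every objective in $\mathcal F$, it takes finitely many samples in bounded time and achieves $V(t)\le\epsilon$ for all large $t$. In particular, it may be designed for one specific objective, as long as it remains correct on the others. Algorithm~\ref{alg} is $\epsilon$-valid by Theorem~\ref{thm:upper}(i).

We say that $f\in\mathcal F$ has \emph{margin} $\theta\in(0,1]$ if
\[
\|\nabla_{xxx}f\|\le(1-\theta)C_{xxx},\quad\|\nabla_{xtt}f\|\le(1-\theta)C_{xtt},
\]
and $f$ stays in the class when $m$ is increased, and the finite ones among $C_{xx},C_{xt},C_{xxt}$ are decreased, by some positive amount.

\begin{theorem}\label{thm:lower}
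Let $f\in\mathcal F$ have margin $\theta$. There is $\epsilon_1=\epsilon_1(f,\mathcal F,\theta)>0$ such that, for $\epsilon\le\epsilon_1$, the sampling interval $\Delta'$ of any $\epsilon$-valid competitor run on $f$ satisfies
\[
\Delta'(t)\le\frac6{\sqrt\theta}\,\Lambda_\epsilon(t)\quad\text{for all sufficiently large }t.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

The number $N(T)$ of samples in $[0,T]$ differs from $\int_0^Tdt/\Delta(t)$ by at most one. The two theorems therefore give the following comparison.

\begin{corollary}[Instance optimality]\label{cor}
Let $f\in\mathcal F$ have margin $\theta$ and let $\epsilon\le\min\{\epsilon_0,\epsilon_1\}$. Let $\Delta,N$ refer to Algorithm~\ref{alg} and $\Delta',N'$ to any $\epsilon$-valid competitor, both run on $f$. Then $\Delta(t)\ge\sqrt\theta\,\Delta'(t)/300$ for all large $t$, and
\[
\limsup_{T\to\infty}\frac{N(T)}{N'(T)}\le\frac{300}{\sqrt\theta}.
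\]
\end{corollary}

\begin{remark}[The optimal rate]
{\rm For fixed $t$,
\[
\lim_{\epsilon\to0}\frac{\delta}{\Lambda_\epsilon(t)^2}
=\max\Big\{\As(t),\ \frac{\|\Hs(t)\ddot x^\star(t)\|}{16}\Big\}.
\]
Indeed, take an interval containing $t$ whose length $L$ is of order $\sqrt\delta$, and a line within $O(\delta)$ of $\xs$ on it. By Lemma~\ref{lem:lin} in the appendix and Taylor's theorem, $\gamma_\ell(s)$ is an affine function minus $\frac12(s-t)^2\Hs(t)\ddot x^\star(t)$, up to $o(\delta)$. The best uniform affine approximation of $\frac12(s-t)^2$ on the interval has error $L^2/16$, which gives the formula. The optimal rate thus involves the known bounds on $\nabla_{xxx}f$ and $\nabla_{xtt}f$, while $\nabla_{xxt}f$ enters only through the actual acceleration of the minimizer.}
\end{remark}

\begin{remark}[Role of the two constants]
{\rm Neither known constant can be omitted from Theorem~\ref{thm:upper}(ii). Suppose that, for each $\epsilon$, one competitor is $\epsilon$-valid for all values of $C_{xtt}$. Applying Theorem~\ref{thm:lower} with arbitrarily large $C_{xtt}$ gives $\limsup_{t\to\infty}\Delta'(t)=o(\epsilon^{1/4})$ on every $f$ with a margin. The same holds for $C_{xxx}$ whenever $\inf_t\|\dot x^\star(t)\|>0$.}
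\end{remark}

\section{Examples}

Two analytical examples show that the savings over earlier sampling rules can be arbitrarily large. In both, $C_{xxx}=C_{xtt}=1$ and $\epsilon$ is small.

\emph{Effect of $C_{xxt}$:} For $B>0$ and $x=(\xi_1,\xi_2)$, let
\[
f(x,t)=\tfrac12(\xi_1-t)^2+\tfrac12(1+Bt)\xi_2^2.
\]
The bound $C_{xxt}=B$ is exact, and $\xs(t)=(t,0)$ is a line. Hence $\Lambda_\epsilon\equiv\sqrt{\delta/2}$, and Algorithm~\ref{alg} has $\Delta(t)\ge\sqrt\delta/71$ for $t\ge3$.

Now consider the third-order strategy of \cite{fazlyab} with any gain $\alpha$. Once $V=V(t_k)\le\epsilon$, its step $\tau$ satisfies
\[
V(1-\alpha\tau)^2+\tfrac12\sqrt{2V}\,b_k\tau^2(1+\alpha\tau)+\tfrac18b_k^2\tau^4\le\epsilon,
\]
where $b_k\ge2B\|v_k\|$; see \cite[(16)--(20)]{fazlyab}. Therefore $B\|v_k\|\tau^2\le\delta$. Since $\|v_k\|\tau\ge\tau-2\delta$ by \eqref{eq:dist}, we get $\tau\le\sqrt{\delta/B}+2\delta$. As $\epsilon\to0$, that strategy samples $\Omega(\sqrt B)$ times as often as Algorithm~\ref{alg}, however $\alpha$ is tuned. The same calculation applies to $f=\frac12(x-t)^2$, which meets all assumptions of \cite{fazlyab}, when $B$ is merely a loose bound.

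\emph{Periodic sampling:} Let $f(x,t)=\frac12(x-r(t))^2$ with $r$ smooth and $|\ddot r|\le\frac12$. Suppose that $\dot r\ge0$ is periodic, has maximum $U\ge1$, and vanishes outside a fraction $1/U$ of each period. The tangent line shows that $\Lambda_\epsilon=\sqrt{\delta/(1+\dot r^2)}$, so the long-run sampling rate of Algorithm~\ref{alg} is at most $100/\sqrt\delta$. This objective has margin $\frac12$ in the class with $m=\frac12$, $C_{xxt}=1$ and $C_{xx}=C_{xt}=\infty$. By Theorem~\ref{thm:lower}, every $\epsilon$-valid periodic strategy has rate at least $U/(9\sqrt\delta)$.

\section{Conclusion}

We showed that $\Lambda_\epsilon(t)$ is, up to constant factors, the longest sampling interval with which a time-varying minimizer can be tracked, and that a self-triggered strategy with a memory of three samples attains it. We have not optimized the factor $300$, and the sharp constant remains open. The lower bound covers deterministic strategies, small tolerances and objectives with a margin. Randomized strategies and objectives that attain the known bounds are left for future work.

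\appendix

\subsection{Proof of Lemma~\ref{lem:mixed}}\label{ap:mixed}

By continuity we may take the four nodes distinct. Let $\Gamma(\sigma,t):=\nabla_xf(\ell(\sigma),t)$. Then $\gamma_\ell(t)=\Gamma(t,t)$ and
\[
\|\partial_\sigma^2\Gamma\|\le C_{xxx}\|v\|^2,\qquad\|\partial_t^2\Gamma\|\le C_{xtt}.
\]
Write $\Gamma[\,\cdot\,;\,\cdot\,]$ for divided differences in $\sigma$ (first list) and $t$ (second list). We have
\begin{align}\label{eq:leibniz}
\gamma_\ell[s_1,s_2,s]={}&\Gamma[s_1;s_1,s_2,s]+\Gamma[s_1,s_2;s_2,s]\nonumber\\
&+\Gamma[s_1,s_2,s;s].
\end{align}
For a product of a function of $\sigma$ and a function of $t$, this is the Leibniz rule. The general case follows by linearity, because every function on a finite grid is a sum of such products.

The first and third terms of \eqref{eq:leibniz} have norms at most $\frac12C_{xtt}$ and $\frac12C_{xxx}\|v\|^2$. When $s$ is replaced by $s'$, their sum therefore changes by at most $A(v)$. The two values of the middle term differ by
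\[
\frac{s-s'}{s_1-s_2}\big(\Gamma[s_1;s_2,s,s']-\Gamma[s_2;s_2,s,s']\big),
\]
which has norm at most $C_{xtt}|s-s'|/|s_1-s_2|$. The difference in the lemma is thus at most
\[
A(v)+C_{xtt}\frac{|s-s'|}{|s_1-s_2|}.
\]
Exchanging the roles of $\sigma$ and $t$ gives the same bound with $C_{xxx}\|v\|^2$ in place of the factor $C_{xtt}$. The average of the two bounds is the claim.\done

\subsection{Proof of Lemma~\ref{lem:cert}}\label{ap:cert}

With $\ell$ as in the definition of $\psi_k$, put
\[
\rho(t):=\gamma_\ell(t)-\Big(1-\frac{t-t_k}\tau\Big)g_k.
\]
Taylor's theorem in $x$, at the fixed time $t_j$, gives $\|\gamma_\ell(t_j)-g_j-H_jz_j\|\le\eta_j$. By \eqref{eq:u},
\begin{align}\label{eq:z}
z_{k-1}&=h\,(v_{k-1}-u_k(\tau))\nonumber\\
&=H_{k-1}^{-1}\big((1+h/\tau)g_k-g_{k-1}\big).
\end{align}
Consequently $\rho(t_k)=0$ and
\begin{align}\label{eq:rho}
\|\rho(t_{k-1})\|\le\eta_{k-1},\qquad\|\rho(t_{k-2})-w\|\le\eta_{k-2}.
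\end{align}
The curves $\rho$ and $\gamma_\ell$ have the same second divided differences. Newton's interpolation formula gives
\begin{multline}\label{eq:newtonform}
\rho(t_k+s)=-\frac sh\rho(t_{k-1})\\
+s(s+h)\,\gamma_\ell[t_{k-1},t_k,t_k+s].
\end{multline}
By Lemma~\ref{lem:mixed}, the last divided difference is within $A(u_k(\tau))(3h+h'+s)/(2h)$ of
\begin{align}\label{eq:dd}
\gamma_\ell[t_{k-2},t_{k-1},t_k]=\frac{\rho(t_{k-2})}{h'(h+h')}-\frac{\rho(t_{k-1})}{hh'}.
\end{align}
Combining \eqref{eq:rho}--\eqref{eq:dd},
\begin{align*}
\|\rho(t_k+s)\|\le{}&s(s+h)\frac{\|w\|+\eta_{k-2}}{h'(h+h')}\\
&+\frac{s(s+h+h')}{hh'}\eta_{k-1}\\
&+s(s+h)A(u_k(\tau))\frac{3h+h'+s}{2h}.
\end{align*}
The right-hand side is a polynomial in $s$ with nonnegative coefficients. It vanishes at $0$ and equals $\psi_k(\tau)$ at $\tau$, so it is at most $(s/\tau)\psi_k(\tau)$ on $[0,\tau]$. The triangle inequality finishes the proof.\done

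\subsection{Proof of Lemma~\ref{lem:exp}}\label{ap:exp}

Differentiating \eqref{eq:xdot} gives $\|\ddot x^\star\|\le b(\dot x^\star)/m=O(1)$. In particular, $\As$ is Lipschitz. We first record an estimate for lines that are close to $\xs$.

\begin{lemma}\label{lem:lin}
Let $0<L\le1$, and let $J\subset\R_+$ be an interval of length at most $7L$. Let $\ell$ be a line with velocity $v$ such that $\ell-\xs=O(L^{3/2})$ at two points of $J$ that are a distance $L$ apart. Then, for all $s,\bar s\in J$,
\begin{gather*}
\ell(s)-\xs(s)=O(L^{3/2}),\quad v-\dot x^\star(s)=O(L^{1/2}),\\
\gamma_\ell(s)=\Hs(\bar s)(\ell(s)-\xs(s))+O(L^{5/2}).
\end{gather*}
Hence $A(v)=\As(s)+O(L^{1/2})$. For nodes $s_1,s_2,s_3\in J$ that are pairwise at least $\mu$ apart,
\begin{multline}\label{eq:transfer}
\Hs(\bar s)\,\xs[s_1,s_2,s_3]\\
=-\gamma_\ell[s_1,s_2,s_3]+O(L^{5/2}/\mu^2).
\end{multline}
\end{lemma}
\begin{proof}
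Let $y:=\ell-\xs$. The mean of $\dot y$ between the two given points is $O(L^{1/2})$, and $\ddot y=O(1)$. So $\dot y=O(L^{1/2})$ and $y=O(L^{3/2})$ on $J$. Next,
\[
\gamma_\ell(s)=\int_0^1\nabla_{xx}f\big(\xs(s)+\sigma y(s),s\big)\,d\sigma\;y(s).
\]
By Assumption~\ref{as:bounds}, the matrix under the integral is $\Hs(\bar s)+O(L)$. This proves the formula for $\gamma_\ell$. Taking its second divided difference gives \eqref{eq:transfer}.
\end{proof}

Now assume the hypotheses of Lemma~\ref{lem:exp}. By \eqref{eq:ratio} and \eqref{eq:dist}, both $g_j$ and $x_j-\xs(t_j)$ are $O(h^{3/2})$ for $j=k-2,k-1,k$. By \eqref{eq:z}, so is $z_{k-1}$. The line $\ell$ in the definition of $\psi_k$ is therefore within $O(h^{3/2})$ of $\xs$ at $t_{k-1}$ and $t_k$. Apply Lemma~\ref{lem:lin} with $L=h$ and $J=[t_{k-2},t_k+2h]$. It gives $z_{k-2}=O(h^{3/2})$, so $\eta_{k-1}$ and $\eta_{k-2}$ are $O(h^3)$. It also gives $A(u_k(\tau))=\As(t_k)+O(h^{1/2})$. By \eqref{eq:rho}, \eqref{eq:dd} and \eqref{eq:transfer},
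\begin{align*}
\frac{w}{h'(h+h')}&=\gamma_\ell[t_{k-2},t_{k-1},t_k]+O(h)\\
&=-q_k+O(h^{1/2}).
\end{align*}
Substitution in \eqref{eq:psi} yields the expansion of $\psi_k$. Since $u_k(\tau)=O(1)$, the last display and \eqref{eq:b} show that $q_k=O(1)$, so $\psi_k(\tau)=O(h^2)$. Finally, $g_{k+1}=\rho(t_k+\tau)$. Its expansion follows from \eqref{eq:newtonform} and from \eqref{eq:transfer} with $\bar s=t_{k+1}$.\done

\subsection{Proof of Lemma~\ref{lem:persist}}\label{ap:persist}

By \eqref{eq:psi}, $d\ge\frac32C_{xtt}\tau(\tau+h)$. Thus $h$ and $\tau$ are $O(d^{1/2})$, and both are at most $1$ if $d_0$ is small. Lemma~\ref{lem:cert} gives $\|g_{k+1}\|\le\psi_k(\tau)\le d$. Since $\psi_k(\tau)=O(\tau^2)$, sample $k+1$ is fine if $d_0$ is small.

The two expansions in Lemma~\ref{lem:exp} and the Lipschitz continuity of $\As$ give
\begin{align*}
\tau(\tau+h)\|q_{k+1}\|&\le d+O(d^{5/4}),\\
\tau(\tau+h)\As(t_{k+1})&\le\tfrac23d+O(d^{5/4}).
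\end{align*}
Apply Lemma~\ref{lem:exp} at index $k+1$, where the last two steps are $\tau$ and $h$. Up to errors $O(d^{5/4})$,
\begin{align*}
\psi_{k+1}(\tau/4)&=\tfrac5{16}\Big(\tau^2\|q_{k+1}\|+\As(t_{k+1})\,\tau\big(\tfrac{13}8\tau+\tfrac12h\big)\Big)\\
&\le\tfrac5{16}\big(1+\tfrac{13}8\cdot\tfrac23\big)d=\tfrac{125}{192}\,d.
\end{align*}
Hence $\psi_{k+1}(\tau/4)\le d$ if $d_0$ is small.\done

\subsection{Proof of Lemma~\ref{lem:acq}}\label{ap:acq}

The steps are halved each time, so $\sum_kh_k<\infty$ and the times $t_k$ stay bounded.

\emph{Steps that use \eqref{eq:u}.} Suppose that $\|g_{k-1}\|,\|g_k\|\le Rh_k$ with $R\ge1$. Then $v_{k-1}=O(R)$ by \eqref{eq:dist}, and $u_k(h_k/2)=O(R)$ by \eqref{eq:u}. Also $\eta_{k-1}=O(R^2h_k^2)$ by \eqref{eq:z}. If the step uses $u_k(h_k/2)$, then \eqref{eq:newtonform} and \eqref{eq:b} give
\begin{align}\label{eq:R}
\|g_{k+1}\|=O(R^2h_k^2).
\end{align}
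If samples $k-1$ and $k$ are coarse and $h_k$ is small enough, we may take $R=3h_k^{-1/4}$. Then $\|g_{k+1}\|=O(h_k^{3/2})$, which is at most $h_{k+1}$, so sample $k+1$ is coarse too. By induction, all later steps use \eqref{eq:u} and $\|g_j\|\le h_j$ for all $j>k$. Now \eqref{eq:R} with $R=2$ proves the lemma in this case.

\emph{Steps that use \eqref{eq:newton}.} It remains to exclude that all late steps use \eqref{eq:newton}. Suppose they do. Put $r_k:=\|g_k\|$, $\tilde r_k:=\|\nabla_xf(x_{k+1},t_k)\|$ and $\bar r:=m^2/C_{xxx}$. Taylor's theorem and $\|p_k\|\le r_k/m$ give
\begin{align*}
\tilde r_k&\le(1-\sigma_k)r_k+\tfrac12C_{xxx}\sigma_k^2\|p_k\|^2\\
&\le r_k-\tfrac12\min\{r_k,\bar r\}.
\end{align*}
If $r_k\le\bar r$, then $\sigma_k=1$ and $\tilde r_k\le r_k^2/(2\bar r)$. For $t\in[t_k,t_{k+1}]$,
\[
\|\nabla_{xt}f(x_{k+1},t)\|\le\|\nabla_{xt}f(\xs(t_k),t)\|+C_{xxt}\tilde r_k/m.
\]
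The times stay bounded, so $r_{k+1}\le\tilde r_k+Kh_{k+1}(1+\tilde r_k)$ for a constant $K$ that may depend on the run. In particular, $1+r_{k+1}\le(1+Kh_{k+1})(1+r_k)$. Thus $r_k$ is bounded, and
\[
r_{k+1}\le\tilde r_k+K'h_{k+1}
\]
for another constant $K'$. Summing gives $\sum_k\min\{r_k,\bar r\}<\infty$, so $r_k\to0$. Eventually $\tilde r_k\le r_k/4$, and then
\[
\frac{r_{k+1}}{h_{k+1}}\le\frac12\,\frac{r_k}{h_k}+K'.
\]
Hence $r_k/h_k$ is bounded, and all late samples are coarse. This contradicts the use of \eqref{eq:newton}.\done

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

Algorithm~\ref{alg} satisfies \eqref{eq:ratio}. Let $C$ be a common constant for the $O(h^2)$ bounds in Lemmas~\ref{lem:exp} and~\ref{lem:acq}.

\emph{Part (i).} Every run of consecutive fallback steps is finite. Otherwise $d$ would eventually be constant, while by Lemmas~\ref{lem:acq} and~\ref{lem:exp} all late samples would be fine, with $\|g_k\|$ and $\psi_k(h_k)$ at most $Ch_k^2\to0$. Some step would then be certified.

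Each run after the first halves $d$. By Lemma~\ref{lem:persist}, no run can follow a step certified with $d\le d_0$. There are thus finitely many runs, and all steps from some $k^\star$ on are certified with the same $d\le\delta$. Lemma~\ref{lem:cert} gives $V(t)\le\epsilon$ for $t\ge t_{k^\star}$.

Put $\bar h:=\min\{1,\sqrt{d/C}\}$. If $k\ge k^\star$ and $h_k\le\bar h$, then $\psi_k(2h_k)\le d$ and the step doubles. Otherwise $h_{k+1}\ge h_k/4>\bar h/4$. Hence
\begin{align}\label{eq:dwell}
h_k\ge\min\{h_{k^\star},\bar h/4\},\qquad k\ge k^\star,
\end{align}
which proves (i).

\emph{Part (ii).} Until its first certified step, the algorithm follows the sequence obtained by taking only fallback steps from $x_0$. That sequence does not depend on $\epsilon$, and it has $h_k=2^{1-k}$ and $t_k<2$. By Lemmas~\ref{lem:acq} and~\ref{lem:exp}, there is $k_1$ such that, along it and for $k\ge k_1$, the last three samples are fine and $\|g_k\|,\psi_k(h_k)\le Ch_k^2$.

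Let $\delta<\min\{d_0,Ch_{k_1}^2\}$, and let $k_2$ be the first index with $C\,4^{1-k_2}\le\delta$. Then $k_2>k_1$, so the first certified step has index at most $k_2$. By Lemma~\ref{lem:persist}, all later steps are certified with $d=\delta$. We may therefore take $k^\star\le k_2$, with $t_{k^\star}<2$. Since $2^{1-k_2}>\frac12\sqrt{\delta/C}$, both the bound on $k^\star$ and, by \eqref{eq:dwell}, the bound on $h_k$ follow.

\emph{Part (iii).} Let $t\ge3$ lie in $[t_j,t_{j+1})$, and suppose that $\tau:=h_{j+1}<\Lambda_\epsilon(t)/50$. Choose $I$ and $\ell$ as in \eqref{eq:Lambda}, with length $L>\max\{50\tau,\Lambda_\epsilon(t)/2\}$. Let $v$ be the velocity of $\ell$. By \eqref{eq:Lbounds}, $L$ is of order $\sqrt\delta$, uniformly in $t$. We claim that, for small $\epsilon$,
\begin{multline}\label{eq:claim}
k\le j,\quad h_{k+1}\le\tau,\quad t-t_k\le2\tau\\
\Longrightarrow\quad h_{k+1}=2h_k.
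\end{multline}
Given \eqref{eq:claim}, backward induction from $k=j$ yields $h_{k+1}=2^{k-j}\tau$ and $t-t_k<2\tau$ for every $k\le j$. At $k=0$ this contradicts $t\ge3$. So it suffices to prove the claim.

Take $k$ as in \eqref{eq:claim}. For small $\epsilon$ we have $t_k>2$, so step $k$ is certified with $d=\delta$. We must show that $\psi_k(2h)\le\delta$. By \eqref{eq:ratio}, $h\le4\tau$ and $h/2\le h'\le4h$. Therefore
\begin{gather*}
h\le0.08L,\qquad t-t_k\le0.04L,\\
t-t_{k-1}\le0.12L,\qquad t-t_{k-2}\le0.44L.
\end{gather*}
Let $s_1,s_2,s_3$ be the endpoints and the midpoint of $I$, ordered by increasing distance from $t$. Then
\[
|s_1-t|\le\tfrac L4\le|s_2-t|\le\tfrac L2,\qquad|s_3-t|\le L.
\]
These nodes are equally spaced and $\|\gamma_\ell\|\le\delta$ on $I$, so $\|\gamma_\ell[s_1,s_2,s_3]\|\le8\delta/L^2$. We now apply Lemma~\ref{lem:mixed} three times:
\begin{center}
\begin{tabular}{c|c|c|c}
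exchange & distance moved & kept nodes & their distance\\\hline
$s_1\to t_k$ & $\le0.29L$ & $s_2,s_3$ & $\ge0.5L$\\
$s_3\to t_{k-2}$ & $\le1.44L$ & $s_2,t_k$ & $\ge0.21L$\\
$s_2\to t_{k-1}$ & $\le0.62L$ & $t_{k-2},t_k$ & $\ge1.5h$
\end{tabular}
\end{center}
The total change is at most $A(v)\big(3+0.29+3.43+0.62L/(3h)\big)$. Hence
\[
\|\gamma_\ell[t_{k-2},t_{k-1},t_k]\|\le\frac{8\delta}{L^2}+A(v)\Big(7+\frac L{4h}\Big).
\]
On $I$ we have $\|\ell-\xs\|\le\delta/m=O(L^2)$. Lemma~\ref{lem:lin} therefore applies with $J=I\cup[t_{k-2},t]$. Put $r:=h/L$. From \eqref{eq:transfer}, $A(v)=\As(t)+O(L^{1/2})$ and $\As(t)L^2\le\delta$, we obtain
\[
h^2\|q_k\|\le\delta\,(15r^2+r/4)+O(\delta^{5/4}).
\]
Lemma~\ref{lem:exp} and $h'\le4h$ now give
\begin{align*}
\psi_k(2h)&\le6h^2\|q_k\|+27h^2\As(t_k)+O(h^{5/2})\\
&\le\delta\,(117r^2+1.5r)+O(\delta^{5/4}).
\end{align*}
For $r\le0.08$ the factor in parentheses is below $0.87$. The error term is uniform in $t$ and $k$, so $\psi_k(2h)\le\delta$ for small $\epsilon$. This proves \eqref{eq:claim}.\done

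\subsection{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

In this proof, constants may depend on $f$, $\mathcal F$ and $\theta$, but not on the competitor. Let $x(\cdot)$ be the competitor's trajectory on $f$, and choose $T$ such that $V\le\epsilon$ on $[T,\infty)$. We will show that
\begin{align}\label{eq:gap}
\Delta'(t)\le6\sqrt{\frac{\delta}{\theta\As(t)}}\quad\text{for all large }t.
\end{align}
This suffices. For large $t$, the sampling interval containing $t$ then lies in $[T,\infty)$, and on it $x(\cdot)$ is a line along which the gradient has norm at most $\delta$. A subinterval of length $\sqrt\theta\,\Delta'(t)/6$ containing $t$ thus satisfies \eqref{eq:Lambda}.

Fix a smooth $\beta\ge0$ with compact support in $(0,1)$, $|\beta''|\le1$ and $\max\beta\ge1/17$. To obtain one, take the $C^1$ piecewise quadratic bump with $|\beta''|=1$ on an interval of length $\lambda$. It has height $\lambda^2/16$, and we mollify it with $\lambda$ slightly below $1$. Let $P(y):=\int_0^y\beta$. Fix also a smooth $\chi\colon\R\to[0,1]$ with compact support in $(-1,1)$ and $\chi=1$ on $[-\frac12,\frac12]$. Choose $\omega\in(0,1]$ with
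\[
\omega\sup\|\ddot x^\star\|<\sqrt{C_{xtt}/C_{xxx}}.
\]

Suppose that \eqref{eq:gap} fails. Then it fails at infinitely many times $s\ge T+1$ that are at least $3$ apart. Each such $s$ lies in an interval $[a,a+L]$ with no sample in its interior, where
\[
\theta\As(s)L^2=36\delta.
\]
For small $\delta$ we have $L\le\omega/2$. For each $s$ we construct a perturbation $\varphi_s$ whose gradient vanishes near every sample point, but has norm greater than $\delta$ at some point of the trajectory.

\emph{Case 1: $C_{xtt}\ge\As(s)/2$.} For any unit vector $e$, let
\[
\varphi_s(x,t):=\theta C_{xtt}L^2\,\beta\Big(\frac{t-a}L\Big)\,e^\top x.
\]
It vanishes near all sampling times. At some time in $(a,a+L)$ its gradient has norm at least $18\delta/17>\delta$.

\emph{Case 2: $C_{xtt}<\As(s)/2$.} Put $u:=\dot x^\star(s)$. Then $C_{xxx}\|u\|^2>\As(s)/2>C_{xtt}$. Let $e:=u/\|u\|$. By the choice of $\omega$, the function $e^\top\xs$ is increasing on $[s-\omega,s+\omega]$. Define
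\[
y_-:=e^\top\xs(a)+\frac{2\delta}m,\qquad y_+:=e^\top\xs(a+L)-\frac{2\delta}m.
\]
The width $W:=y_+-y_-$ equals $\|u\|L+O(\delta)$, and is positive for small $\delta$. By \eqref{eq:dist}, $e^\top x(t)<y_-$ on $[s-\omega,a]$ and $e^\top x(t)>y_+$ on $[a+L,s+\omega]$. Let
\[
\varphi_s(x,t):=\theta C_{xxx}W^3\,\chi\Big(\frac{t-s}\omega\Big)P\Big(\frac{e^\top x-y_-}W\Big).
\]
Its gradient is supported where $|t-s|<\omega$ and $y_-<e^\top x<y_+$, so it vanishes near every sample point. The trajectory crosses this slab during $[a,a+L]$, when $\chi=1$. At some point of the crossing, the gradient has norm at least
\[
\tfrac1{17}\theta C_{xxx}W^2\ge\tfrac{18}{17}\delta-O(\delta^{3/2})>\delta.
\]

In both cases $\varphi_s$ is smooth and vanishes unless $|t-s|<1$. Direct differentiation shows that, for small $\delta$,
\[
\|\nabla_{xxx}\varphi_s\|\le\theta C_{xxx},\qquad\|\nabla_{xtt}\varphi_s\|\le\theta C_{xtt}.
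\]
Here the first quantity is zero in Case~1, and the second is $O(\delta)$ in Case~2. Moreover, $\nabla_x\varphi_s=O(\delta)$, while $\nabla_{xx}\varphi_s$, $\nabla_{xt}\varphi_s$ and $\nabla_{xxt}\varphi_s$ are $O(\sqrt\delta)$, all uniformly in $s$.

Let $\tilde f:=f+\sum_s\pm\varphi_s$. Choose each sign so that, at the trajectory point found above, $\pm\nabla_x\varphi_s$ has a nonnegative inner product with $\nabla_xf$. Then $\|\nabla_x\tilde f\|>\delta$ at each of these points.

The perturbations have disjoint supports in time and $f$ has margin $\theta$. For small $\delta$, the function $\tilde f$ therefore obeys the six bounds that define $\mathcal F$. Its minimizer $\tilde x(t)$ is within $O(\delta)$ of $\xs(t)$. By \eqref{eq:xdot} and Assumption~\ref{as:bounds},
\[
\nabla_{xx}\tilde f(\tilde x,t)\,\dot x^\star+\nabla_{xt}\tilde f(\tilde x,t)=O(\sqrt\delta).
\]
Comparing with \eqref{eq:xdot} for $\tilde f$ shows that $\tilde x$ has velocity $\dot x^\star+O(\sqrt\delta)$, which is bounded. Hence $\tilde f\in\mathcal F$.

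The gradients of $f$ and $\tilde f$ agree near every sample point. By induction on $k$, the deterministic competitor chooses the same sampling times and velocities on $\tilde f$ as on $f$. On $\tilde f$ it therefore has $V>\epsilon$ at arbitrarily large times. This contradicts $\epsilon$-validity and proves \eqref{eq:gap}.\done

\end{document}
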